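# A Short Proof That Recourse Increases the Risk of the Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic recourse tells rejected users how to get accepted. Fokkema, Garreau and van Erven showed that it raises the risk of the Bayes-optimal classifier, whether or not the users truly improve. We give a short, self-contained proof of their theorem, including its exact formulas and strict inequalities. The proof counts mistakes among the users who move, for whom recourse exchanges false negatives for false positives. One identity gives both formulas, and one chain of inequalities determines both signs. The same count also corrects an assumption in their result for probabilistic classifiers.

## 1 Introduction

A bank that refuses a loan may tell the applicant the cheapest change that would reverse the decision (Wachter et al., 2017). When applicants follow this advice, the bank faces a new population, on which its classifier may be less accurate. The main theorem of Fokkema et al. (2024, Theorem 1) computes this loss of accuracy for the Bayes-optimal classifier. It covers *compliant* users, whose chance of repaying changes with their features, and *defiant* users, whose chance stays the same.

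The original proof rests on two lemmas. The first locates the counterfactuals by contradiction, using a point where a segment crosses the decision boundary. The second expands the full risk with recourse as an iterated integral, split according to whether a user is willing to follow advice. Willing users include those who are already accepted and never move, so their errors must be cancelled afterwards. Each of the two cases needs its own cancellation, followed by its own integral to determine the sign.

**Main Contributions.** We prove the same theorem without evaluating either risk. If $M$ is the event that the user moves, and $P$ and $Q$ are the distributions without and with recourse, then the change in risk is

$$
\underbrace{Q(M,\,Y=-1)}_{\text{false positives created}}\;-\;\underbrace{P(M,\,Y=+1)}_{\text{false negatives removed}}.
$$

Both formulas can be read off from this difference. The integral expansion and the cancellations are no longer needed, and a direct two-sentence argument replaces the first lemma. Section 2 fixes the setting and Section 3 states the theorem. The complete proof is in Appendix A and invokes no lemmas or outside results. Section 4 applies the count to classifiers that are not optimal.

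### 1.1 Further Related Work

**Origins of the Argument.** The framework, the theorem and the intuition that recourse sends users to places of high uncertainty all belong to Fokkema et al. (2024). The closest earlier argument is their proof of Theorem 3, on surrogate losses, from which we take the idea of splitting on $M$. That proof needs the loss at the decision boundary to be the same for both labels. The $0/1$ loss lacks this property, which is why the compliant and defiant answers differ here. Comparing two classifiers only where they disagree is also the textbook route to the optimality of the Bayes classifier (Devroye et al., 1996, Chapter 2).

**Later Work on Responding Users.** König et al. (2025) ask whether recourse remains valid after retraining, and Avasarala et al. (2026) study stable models under causal responses. Shrivastava et al. (2026) compare linear classifiers under what we call compliant labels. Gois et al. (2026) also separate out the users who adapt when they decompose an error. We know of no proof of Theorem 1 below other than the original. The dissertation of Fokkema (2026) returns to the subject, but we have seen only its abstract.

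## 2 Framework and Definitions

This section recalls the setting of Fokkema et al. (2024). All functions are taken to be measurable.

### 2.1 General Framework

A user has features $X_0$ in a closed convex set $\mathcal X\subseteq\mathbb R^d$ and a label $Y\in\{-1,+1\}$, with joint distribution $P$. Fix a version of

$$\eta(x)=P(Y=+1\mid X_0=x)$$

on all of $\mathcal X$. A classifier $f:\mathcal X\to\{-1,+1\}$ *accepts* $x$ if $f(x)=+1$ and *rejects* it otherwise. Its *decision boundary* is the boundary in $\mathcal X$ of the set of accepted points. The Bayes classifier is $f_P^*=\operatorname{sign}(\eta-\tfrac12)$ with $\operatorname{sign}(0)=+1$, so it rejects $x$ exactly when $\eta(x)<\tfrac12$.

Recourse replaces $X_0$ by new features $X$, after which the label is drawn. We call the resulting distribution $Q$. The risks to be compared, for the $0/1$ loss, are

$$R_P(f)=P\big(f(X_0)\ne Y\big),\qquad R_Q(f)=Q\big(f(X)\ne Y\big).$$

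### 2.2 Specifying the Response

**Recourse Mechanism.** Given a cost function $c$, a user at $x_0$ is advised to go to a cheapest accepted point,

$$\varphi(x_0)\in\operatorname*{arg\,min}_{z\in\mathcal X:\ f(z)=+1}c(x_0,z).\tag{1}$$

It is assumed that

$$\{x\in\mathcal X: f(x)=+1\}\text{ is closed},\tag{2}$$

$$c(x_0,\cdot)\text{ increases along every segment in }\mathcal X\text{ that starts at }x_0.\tag{3}$$

The increase in (3) is strict, as in the original proof. Section 3.1 shows that it has to be.

The user follows the advice according to a coin $B\in\{0,1\}$, which equals $1$ with probability $r(X_0)$ for an arbitrary function $r:\mathcal X\to[0,1]$. Thus $X=\varphi(X_0)$ if $B=1$, and $X=X_0$ otherwise. We also define $B$ and $X$ in this way under $P$, with $B$ independent of $Y$ given $X_0$. Then $(X_0,X)$ has the same law under $P$ and $Q$, and $P(Y=+1\mid X_0,X)=\eta(X_0)$.

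**Labels after Recourse.** There are two cases:

- **(Compliant)** $\;Q(Y=+1\mid X_0,X)=\eta(X)$.
- **(Defiant)** $\;Q(Y=+1\mid X_0,X)=\eta(X_0)$.

Throughout, we abbreviate

$$M=\{B=1,\ f(X_0)=-1\}.$$

## 3 Risk Increase for the Bayes Classifier

We now state the theorem and illustrate it with an example. The proof is in Appendix A.

**Theorem 1 (Risk Increase; Fokkema et al., 2024).** *Let $f=f_P^*$, assume (1)–(3), and suppose that $\eta=\tfrac12$ on the decision boundary of $f$.*

*(a) In the defiant case,*

$$R_Q(f)=R_P(f)+P(M,\,Y=-1)-P(M,\,Y=+1)\ \ge\ R_P(f).$$

*(b) In the compliant case,*

$$R_Q(f)=R_P(f)+\tfrac12P(M)-P(M,\,Y=+1)\ \ge\ R_P(f).$$

*If $P(M)>0$, then $R_Q(f)>R_P(f)$ in both cases.*

Among the users who move, those with a positive label are initially a minority. Without recourse, the classifier is wrong on this minority. With compliant recourse it is wrong on half of the group, and with defiant recourse it is wrong on the majority. Since one half lies midway between the other two shares, the defiant increase is exactly twice the compliant one.

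The proof also gives both formulas and the weak inequalities for any other minimizer of $R_P$ that meets the hypotheses, because $\eta(X_0)\le\tfrac12$ almost surely on $M$. Only strictness depends on accepting ties, as the case $\eta\equiv\tfrac12$ shows.

### 3.1 Uniform Example

Let $X_0$ be uniform on $\mathcal X=[0,1]$, with $\eta(x)=x$, $c(x_0,z)=|x_0-z|$ and $r\equiv1$. All users below $\tfrac12$ move to $\tfrac12$. The others contribute $\tfrac18$ to the risk in every case.

| | Error rate given $M$ | Total risk |
|---|---|---|
| No recourse | $1/4$ | $1/4$ |
| Compliant | $1/2$ | $3/8$ |
| Defiant | $3/4$ | $1/2$ |

If (3) allowed a constant cost, then (1) could send every rejected user to $1$ and leave the others in place. The compliant risk would fall to $\tfrac18$, so the theorem needs the strict reading of (3).

## 4 Risk Increase for Other Classifiers

Counting mistakes does not require optimality. It therefore applies to any classifier, including $f=\operatorname{sign}(g-\tfrac12)$ for a probabilistic classifier $g:\mathcal X\to[0,1]$. The proof of the following statement is in Appendix B.

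**Proposition 2 (Risk Change for Any Classifier).** *Assume (1)–(3) and $P(M)>0$, and put $p=P(Y=+1\mid M)$.*

*(a) In the defiant case, $R_Q(f)-R_P(f)=(1-2p)P(M)$.*

*(b) In the compliant case, suppose that*

$$\mathbb E\big[\,|\eta(X)-\tfrac12|\ \big|\ M\big]\le\epsilon.\tag{4}$$

*Then $R_Q(f)-R_P(f)$ lies between the two values $(\tfrac12-p\pm\epsilon)P(M)$. In particular, $R_Q(f)\ge R_P(f)$ whenever $1-p\ge\tfrac12+\epsilon$.*

These are the conclusions of Theorem 2 of Fokkema et al. (2024). For continuous $g$, condition (4) follows from their assumption (A), which requires $|\eta-\tfrac12|\le\epsilon$ wherever $g=\tfrac12$. The arXiv version states that theorem under a weaker assumption (B), namely

$$\int_{\{g<1/2\}}\big|\eta(\varphi(x_0))-\tfrac12\big|\,P(\mathrm dx_0)\le\epsilon .$$

This integral is not normalized by $P(M)$, and the assumption is insufficient. In the uniform example, take $g(x)=5x/7$, so that all users below $0.7$ move to $0.7$. Then (B) holds with $\epsilon=0.7\cdot0.2=0.14$, and $1-p=0.65\ge\tfrac12+\epsilon$. Yet compliant recourse lowers the risk from $0.29$ to $0.255$. Replacing (B) by (4) repairs the statement. Theorem 1 is unaffected.

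## 5 Conclusion

The risk increase of the Bayes classifier follows from comparing the false positives that recourse creates with the false negatives that it removes. Optimality enters only to make the removed mistakes a minority among the users who move. The comparison also shows what a more useful mechanism must achieve. If a fraction $p$ of the moving users had a positive label before recourse, then the risk falls only if more than a fraction $1-p$ have one afterwards.

## A Proof for Section 3

**Proof of Theorem 1.** By (3), the unique cheapest option for an accepted user is to stay, so $M=\{X\ne X_0\}$. Outside $M$, recourse changes neither the prediction nor the label probability. On $M$, it changes the prediction from $-1$ to $+1$. Hence

$$R_Q(f)-R_P(f)=Q(M,\,Y=-1)-P(M,\,Y=+1).\tag{5}$$

**Defiant Case:** The label probabilities are unchanged, so $Q(M,\,Y=-1)=P(M,\,Y=-1)$.

**Compliant Case:** On $M$, every point of the half-open segment $[X_0,X)$ is cheaper than $X$ by (3), and is therefore rejected by (1). The accepted point $X$ is thus a limit of rejected points, so it lies on the decision boundary. This gives $\eta(X)=\tfrac12$ on $M$, and $Q(M,\,Y=-1)=\tfrac12P(M)$.

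Substituting into (5) proves both formulas. Finally, $\eta(X_0)<\tfrac12$ on $M$, so

$$P(M,\,Y=+1)\ \le\ \tfrac12P(M)\ \le\ P(M,\,Y=-1),$$

with strict inequalities when $P(M)>0$. ∎

## B Proof for Section 4

**Proof of Proposition 2.** The derivation of (5) used neither the optimality of $f$ nor the value of $\eta$ on its boundary. With $q=Q(Y=+1\mid M)$, it reads

$$R_Q(f)-R_P(f)=(1-q-p)\,P(M).$$

In the defiant case, $q=p$. In the compliant case, $q=\mathbb E[\eta(X)\mid M]$, which is within $\epsilon$ of $\tfrac12$ by (4). ∎
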